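\documentclass{amsart}
\usepackage{amsmath,amssymb,bm,enumerate,hyperref,cleveref}

\newcommand{\vx}{\bm{x}}\newcommand{\vy}{\bm{y}}\newcommand{\ve}{\bm{e}}
\newcommand{\vv}{\bm{v}}\newcommand{\vu}{\bm{u}}\newcommand{\vm}{\bm{m}}
\newcommand{\vn}{\bm{n}}\newcommand{\vxi}{\bm{\xi}}\newcommand{\veta}{\bm{\eta}}
\newcommand{\vth}{\bm{\theta}}\newcommand{\vnu}{\bm{\nu}}\newcommand{\va}{\bm{\alpha}}
\newcommand{\vD}{\bm{D}}\newcommand{\vE}{\bm{E}}\newcommand{\vF}{\bm{F}}
\newcommand{\vG}{\bm{G}}\newcommand{\vI}{\bm{I}}\newcommand{\vP}{\bm{P}}
\newcommand{\vQ}{\bm{Q}}\newcommand{\vS}{\bm{S}}\newcommand{\vT}{\bm{T}}
\newcommand{\vU}{\bm{U}}\newcommand{\vV}{\bm{V}}\newcommand{\vX}{\bm{X}}
\newcommand{\vY}{\bm{Y}}\newcommand{\vZ}{\bm{Z}}
\newcommand{\vPsi}{\bm{\Psi}}\newcommand{\vPhi}{\bm{\Phi}}
\newcommand{\tG}{\widetilde{\bm{G}}}\newcommand{\tPi}{\widetilde{\bm{\Pi}}}
\newcommand{\tJ}{\widetilde{\bm{J}}_s}\newcommand{\obs}{\bm{\Psi}_{\mathrm{obs}}}
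\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cO}{\mathcal{O}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}\newcommand{\cT}{\mathcal{T}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\real}{\mathbb{R}}\newcommand{\complex}{\mathbb{C}}
\newcommand{\negl}{\cO(k^{-\infty})}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title[The critical scattering strength]{The critical scattering strength for imaging with polarization data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Small scatterers can be imaged from the coherency matrix at an array if the source avoids an exclusion region. In the existing theory this region grows by a factor of three when scattering is not weak. We ask how strong the scattered wave can be, relative to the direct wave, before the coherency matrix stops determining the array response stably, uniformly in the frequency and in the scatterers. Apart from borderline geometries, the critical amplitude ratio is zero, a number between $1/\sqrt2$ and $1$, or infinity. Two additive properties of the fringe frequencies decide which case occurs, and the constant $1/\sqrt2$ is optimal. For a spherical imaging window the ratio is $0$, $1$ or $\infty$, and the two transitions are exactly a factor of three apart. Between them, responses of subcritical strength are recovered by a least squares problem weighted by the inverse coherency matrix. Stronger responses are still determined by a convex constraint if a determinant stays away from zero and winds at less than a sharp rate. All orders of multiple scattering are allowed.
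\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
An electric dipole with a random moment illuminates a group of small scatterers. An array records the four Stokes parameters of the total field, or equivalently its $2\times2$ coherency matrix. At wavenumber $k$ these data are
\begin{equation}\label{eq:data}
 \vPsi=(\tG+\tPi)\,\tJ\,(\tG+\tPi)^*,
\end{equation}
where $\tJ$ is the coherency matrix of the source, $\tG$ describes the direct wave and $\tPi$ is the array response of the scatterers. The response has eight real components and the data have four.

Bardsley, Cassier and Guevara Vasquez \cite{BCG} showed that an affine preprocessing of $\vPsi$ has the same Kirchhoff image as $\tPi$ in the limit $k\to\infty$. Their Theorem~1 concerns a fixed finite set of scatterers. If only terms of first order in the scatterers are kept, it asks that the source lie outside a union of cones $\cR(1)$. If the quadratic term in \eqref{eq:data} and finitely many orders of scattering are kept, it asks that the source avoid a larger region $\cR(3)$.

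This leaves open what happens between the two regions. Is the factor $3$ due to the preprocessing, or is information really lost? More generally, for a given source position, \emph{how weak does the scattering have to be?}

We measure the strength of the scatterers by the largest ratio of scattered to direct amplitude on the array. The \emph{critical strength} $\rho_*$ is the strength up to which $\vPsi$ determines $\tPi$ with a Lipschitz constant independent of $k$ and of the scatterers, modulo an error $\negl$. It is governed by the sets $\Sigma_{\vx}\subset\real^2$ of spatial frequencies of the fringes that can appear at a receiver $\vx$. Leaving aside geometries where the sets below merely touch, we prove the following (\cref{thm:critical}).
\begin{itemize}
\item If some $\Sigma_{\vx}$ meets $-\Sigma_{\vx}$, then $\rho_*=0$.
\item Otherwise, if some $\Sigma_{\vx}$ meets $\Sigma_{\vx}+\Sigma_{\vx}$, then $1/\sqrt2\le\rho_*\le1$. Both bounds are optimal, and $\rho_*=1$ if the source is outside $\cR(1)$.
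\item In the remaining case $\rho_*=\infty$.
\end{itemize}
Thus a geometry that tolerates any scattering at all tolerates every scattered intensity below one half of the direct intensity.

For a source outside $\cR(1)$ we also give two convex reconstruction methods. The first uses $\vPsi^{-1}$ in place of $\vPsi$. It shows that a weighted least squares misfit to the unknown response, phases included, can be computed from polarization data alone (\cref{thm:orth,cor:ls}). The second works above the critical strength, under a sharp condition on the winding of $\det(\vI+\tG^{-1}\tPi)$ along a row of receivers (\cref{thm:winding}).

\subsection{Related work}
The method of \cite{BCG} extends the scalar one in \cite{BG}. A related migration result for phaseless electromagnetic data is in \cite{CH}. At a fixed frequency, Novikov \cite{N} proved that the intensity on a plane determines a scalar radiating field when the reference wave is plane. For a spherical reference wave, Novikov and Sivkin \cite{NS} recently gave approximate recovery formulas, valid at large distances and for a strong reference. Stability estimates for linearized in-line holography are proved in \cite{MH}, with constants that deteriorate as the Fresnel number grows.

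The closest results concern scalar band-limited signals added to a constant reference. There the factor $3$ is the classical separation condition of off-axis holography \cite{LU}. Seelamantula, Pavillon, Depeursinge and Unser \cite{SPDU} showed that this separation is unnecessary if the reference dominates, by taking the logarithm of the intensity. The same minimum phase principle underlies \cite{Baek,HES}, and its stability is reviewed in \cite{GKR}. Mecozzi \cite{Mec} characterized minimum phase signals by the absence of winding. The logarithm does not separate the noncommuting factors in \eqref{eq:data}. Its substitute is matrix spectral factorization \cite{WM,HL}, from which we borrow the least squares point of view.

That a strength below $1$ should suffice outside $\cR(1)$ is therefore suggested by earlier work. We prove it for a finite array, curved wavefronts and matrix data. To our knowledge the classification of $\rho_*$, the optimal constant $1/\sqrt2$ and the stability estimate at a nonzero winding rate have no earlier counterpart, even for scalar waves.

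Three further ideas come from elsewhere. Relaxing intensity equations to inequalities is the basis of PhaseMax \cite{GS}. \Cref{lem:gap} is a variant of the Sturm--Hurwitz principle that a function with a spectral gap must oscillate (see \cite{EN}). Its periodic prototype is the uniqueness case of Carath\'eodory--Fej\'er interpolation \cite{Gar}. Finally, \cref{app:sqrt2} uses the Toeplitz matrices of that theory and Takagi's antilinear eigenvectors.

\subsection{Contents}
\Cref{sec:setup} describes the model and the sets $\Sigma_{\vx}$. The method based on $\vPsi^{-1}$ is in \cref{sec:method}. The critical strength is studied in \cref{sec:critical}, and recovery above it in \cref{sec:winding}. \Cref{sec:summary} lists what remains open. The two constructions behind our counterexamples are in the appendices.

\section{Problem setup}\label{sec:setup}
The array $\cA$ is a bounded open subset of the plane $x_3=0$, which we identify with $\real^2$. The symbol $\nabla$ denotes the gradient in this plane, and $\vy_\parallel=(y_1,y_2)$. The imaging window $\cW$ is a compact subset of $\{y_3>0\}$ and the source is at $\vx_s\notin\cW$. The dyadic Green function is
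\begin{equation}\label{eq:green}
 \vG(\vx,\vy)=\frac{e^{ikr}}{4\pi r}\Big[(1+\mu(kr))\vI-(1+3\mu(kr))\frac{\bm r\bm r^T}{r^2}\Big],
 \qquad \mu(t)=\frac{it-1}{t^2},
\end{equation}
with $\bm r=\vx-\vy$ and $r=|\bm r|$. For a real unit vector $\vth$ we write $\vP_{\vth}=\vI-\vth\vth^T$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the order on Hermitian matrices.

As in \cite{BCG}, let $\vU_\parallel=[\ve_1,\ve_2]$ and let the columns of $\vU_s$ be a real orthonormal basis of the plane $\vn_s^\perp$ of source polarizations, where $|\vn_s|=1$. The direct wave is
\[
 \tG(\vx)=\vU_\parallel^*\vG(\vx,\vx_s)\vU_s=e^{ik|\vx-\vx_s|}\bm g(\vx,1/k),
\]
where $\bm g$ is a polynomial in $1/k$. We assume
\begin{equation}\label{eq:nondeg}
 x_{s,3}\ne0\quad\text{and}\quad \vn_s\cdot(\vx-\vx_s)\neq0\ \text{ for all }\vx\in\overline{\cA}.
\end{equation}
With $\vnu=(\vx-\vx_s)/|\vx-\vx_s|$ we have $\det(\vU_\parallel^*\vP_{\vnu}\vU_s)=\pm(\ve_3\cdot\vnu)(\vn_s\cdot\vnu)\ne0$. Hence $\tG$ and $\tG^{-1}$ are uniformly bounded on $\cA$ for large $k$. We only consider such $k$.

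\subsection{The full data}
Fix $p\ge2$. A response is \emph{admissible} if
\begin{equation}\label{eq:adm}
 \tPi(\vx)=\vU_\parallel^*\int_{\cW}\vG(\vx,\vy)\,d\bm M(\vy)
\end{equation}
for a $\complex^{3\times2}$-valued measure $\bm M$ of total variation at most $k^p$. This measure is the induced dipole moment, and our recovery results do not depend on how it is produced. For point scatterers at $\vy_n\in\cW$ with complex symmetric polarizability tensors $\va_n$, it is $\sum_n\va_n\vE_n\delta_{\vy_n}$, where
\begin{equation}\label{eq:foldy}
 \vE_n=\vG(\vy_n,\vx_s)\vU_s+\tau\sum_{l\ne n}\vG(\vy_n,\vy_l)\va_l\vE_l .
\end{equation}
Here $\tau=0$ gives the Born approximation, and $\tau=1$ gives the Foldy--Lax model, which contains all orders of multiple scattering. Our counterexamples work for either value of $\tau$.

\subsection{The polarization data}
The data are given by \eqref{eq:data}, with $\tJ=\vV\vV^*$ fixed and positive definite and $\vV\in\complex^{2\times2}$. We define the \emph{relative response} $\vS$ and the normalized data $\vPhi$ by
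\begin{equation}\label{eq:normalized}
 \vS=\vV^{-1}\tG^{-1}\tPi\vV,\qquad \vT=\vI+\vS,\qquad
 \vPhi=(\tG\vV)^{-1}\vPsi(\tG\vV)^{-*}=\vT\vT^*.
\end{equation}
Estimates for $(\vS,\vPhi)$ and for $(\tPi,\vPsi)$ are equivalent up to constants. Primes always refer to a second admissible response.

The \emph{strength} of $\tPi$ is $\sup_{\cA}\|\vS\|$. It is at most $\rho$ exactly when $\tPi\tJ\tPi^*\preceq\rho^2\tG\tJ\tG^*$ on $\cA$. This says that, behind any polarizer, the scattered intensity is at most $\rho^2$ times the direct intensity. In particular the strength does not depend on the choice of $\vV$.

We write $\negl$ for a quantity that is $\cO(k^{-N})$ for every $N$. Constants may depend on the geometry, on $\tJ$, on $p$ and on the parameters fixed in a statement. They never depend on $k$ or on the responses.

\subsection{Fringe frequencies}
By \eqref{eq:adm}, each entry of $\vS$ is a finite sum of integrals
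\begin{equation}\label{eq:osc}
 \int_{\cW}e^{ik\phi(\vx,\vy)}b(\vx,\vy;k)\,dM_{jl}(\vy),\qquad
 \phi(\vx,\vy)=|\vx-\vy|-|\vx-\vx_s|.
\end{equation}
The functions $\phi$ and $b$ extend holomorphically in $\vx$ to a fixed complex neighborhood of $\overline{\cA}$, where they are bounded uniformly in $\vy$ and $k$. Set
\[
 \Sigma_{\vx}=\{\nabla\phi(\vx,\vy):\vy\in\cW\},\qquad
 \Sigma_{\vx}^\circ=\{\nabla\phi(\vx,\vy):\vy\in\operatorname{int}\cW\}.
\]
The first set is compact and lies in the disk of radius $2$. The second is open. We call a set $\Sigma\subset\real^2$
\begin{itemize}
\item \emph{asymmetric} if $\Sigma\cap(-\Sigma)=\emptyset$,
\item \emph{one-sided} if its convex hull does not contain the origin,
\item \emph{sum-free} if $\Sigma\cap(\Sigma+\Sigma)=\emptyset$.
\end{itemize}
One-sided sets are asymmetric.

The exclusion regions of \cite{BCG} are
\[
 \cR(\gamma)=\bigcup_{\vx\in\cA}\{\vy:|\vx_\parallel-\vy_\parallel|\le c\gamma|\vx-\vy|\},
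\]
where $c$ is such that every cone with $\gamma=1$ contains $\cW$. If $\vx_s\notin\cR(\gamma)$, then each $\Sigma_{\vx}$ lies in a disk of radius $c$ whose center is farther than $\gamma c$ from the origin. So $\vx_s\notin\cR(1)$ makes every $\Sigma_{\vx}$ one-sided, and $\vx_s\notin\cR(3)$ also makes it sum-free.

\section{Imaging method}\label{sec:method}
The method rests on an orthogonality relation with weight $\vPsi^{-1}$ (\cref{sec:orth}). It yields a migration formula and a least squares problem (\cref{sec:ls}).

\subsection{An orthogonality relation}\label{sec:orth}
We first show that a bound at real receivers persists at nearby complex ones.

\begin{lemma}\label{lem:complex}
Fix integers $n,N\ge1$ and $a\in\real$, and let $r=k^{-1/2}$. Let $\ve\in\real^2$ be a unit vector. Suppose the segment $\ell=\{\vx+t\ve:|t|\le r\}$ lies in $\cA$, and that $\ve\cdot\nabla\phi\ge a$ on $\ell\times\cW$. Let $\vD$ be an admissible relative response or a difference of two. If $\|\vD^n\|\le A$ on $\ell$, where $A\ge k^{-N}$, then for large $k$
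\[
 \|\vD^n(\vx+z\ve)\|\le A\exp[-(na-\epsilon_k)k\Im z]
 \quad\text{for }|z|\le r/2,\ \Im z\ge0,
\]
where $\epsilon_k=Ck^{-1/2}\log k$.
\end{lemma}
\begin{proof}
On the half-disk $|z|\le r$, $\Im z\ge0$, Taylor's formula about $\Re z$ gives $\Im\phi(\vx+z\ve,\vy)\ge a\Im z-C/k$. By \eqref{eq:osc}, the function $\bm H(z)=e^{-inakz}\vD^n(\vx+z\ve)$ satisfies $\|\bm H\|\le(Ck^p)^n\le Ak^q$ there, with $q=n(p+1)+N$. On the diameter $\|\bm H\|\le A$.

Since $\log\|\bm H\|$ is subharmonic, $\|\bm H(z)\|\le Ak^{q\omega(z)}$, where $\omega$ is the harmonic measure of the arc. For $|z|\le r/2$,
\[
 \omega(z)=\frac2\pi\arg\frac{r+z}{r-z}\le\frac2\pi\,\frac{2r\Im z}{r^2-|z|^2}\le\frac{2\Im z}{r}.
\]
The lemma follows with $\epsilon_k=2qk^{-1/2}\log k$.
\end{proof}

\begin{theorem}\label{thm:orth}
Assume $\Sigma_{\vx}$ is one-sided for all $\vx\in\cA$. Fix $\chi\in C_c^\infty(\cA)$, $M\ge1$ and $\rho<1$. Let $\tPi$ be an admissible response of strength at most $M$, such that the eigenvalues of $\tG^{-1}\tPi$ have modulus at most $\rho$ on $\cA$. Then $\vPsi^{-1}$ is uniformly bounded, and for every admissible $\tPi'$
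\begin{equation}\label{eq:orth}
 \int_{\cA}\chi\,(\tG+\tPi)^*\,\vPsi^{-1}\,\tPi'\,d\vx=\negl .
\end{equation}
\end{theorem}
\begin{proof}
The Schur form of the $2\times2$ matrix $\vS$ gives $\|\vS^n\|\le\rho^n+n\rho^{n-1}M$. Fix $n$ such that this is at most $1/2$. The identity
\begin{equation}\label{eq:neumann}
 \vT^{-1}=(\vI-(-\vS)^n)^{-1}\sum_{j=0}^{n-1}(-\vS)^j
\end{equation}
shows that $\vT^{-1}$ and $\vPsi^{-1}$ are uniformly bounded. By \eqref{eq:data} and \eqref{eq:normalized},
\[
 (\tG+\tPi)^*\vPsi^{-1}\tPi'=\tJ^{-1}\vV\vX\vV^{-1},\qquad \vX=\vT^{-1}\vS'.
\]
It suffices to prove $\int\chi\vX\,d\vx=\negl$.

{\bf Continuation of $\vX$:} By one-sidedness and a partition of unity, we may assume that $\ve\cdot\nabla\phi\ge a>0$ near $\supp\chi$, for a fixed unit vector $\ve$ and all $\vy\in\cW$. Apply \cref{lem:complex} to $\vS$, $\vS^n$ and $\vS'$. At the points $\vx+is\ve$, with $\vx$ near $\supp\chi$ and $0\le s\le r/2$, we get for large $k$
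\[
 \|\vS\|\le M,\qquad\|\vS^n\|\le\tfrac12,\qquad\|\vS'\|\le Ck^pe^{-aks/2}.
\]
By \eqref{eq:neumann}, $\vX$ is holomorphic at these points and $\|\vX\|\le Ck^pe^{-aks/2}$.

{\bf Shift of the contour:} For an integer $N$, put
\[
 \bm K(s)=\int\sum_{j=0}^N\frac{(is)^j}{j!}\,\partial_{\ve}^j\chi(\vx)\,\vX(\vx+is\ve)\,d\vx .
\]
Since $\partial_s\vX=i\partial_{\ve}\vX$, an integration by parts gives
\[
 \frac{d\bm K}{ds}=-i\,\frac{(is)^N}{N!}\int\partial_{\ve}^{N+1}\chi(\vx)\,\vX(\vx+is\ve)\,d\vx .
\]
Therefore
\[
 \|\bm K(0)\|\le\|\bm K(r/2)\|+Ck^p\int_0^\infty s^Ne^{-aks/2}\,ds
 \le Ck^pe^{-a\sqrt k/4}+Ck^{p-N-1}.
\]
As $N$ is arbitrary, \eqref{eq:orth} follows.
\end{proof}

\subsection{Migration and least squares}\label{sec:ls}
The Kirchhoff image of a $3\times3$ matrix field $\vF$ is, as in \cite{BCG},
\[
 \cI_{KM}[\vF](\vy)=\int_{\cA}\overline{\vG(\vx,\vy)}\,\vF(\vx)\,\overline{\vG(\vx_s,\vy)}\,d\vx .
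\]
For $\chi\ge0$ we write $\|\vF\|_\chi^2=\int\chi\|\vF\|_F^2\,d\vx$ and define
\[
 \cF_{\vPsi}(\tPi')=\|\vPsi^{-1/2}(\tG+\tPi')\|_\chi^2 .
\]
This is a convex quadratic function of the trial response $\tPi'$. It involves only the data and the direct wave.

\begin{corollary}\label{cor:ls}
Under the hypotheses of \cref{thm:orth}, with $\chi\ge0$, the following hold.
\begin{enumerate}[(a)]
\item Uniformly on $\cW$,
\[
 \cI_{KM}[-\chi\vU_\parallel\vPsi^{-1}\tG\vU_s^*]=\cI_{KM}[\chi\vU_\parallel\vPsi^{-1}\tPi\vU_s^*]+\negl .
\]
\item For every admissible $\tPi'$,
\[
 \cF_{\vPsi}(\tPi')=\tr(\tJ^{-1})\int\chi\,d\vx+\|\vPsi^{-1/2}(\tPi'-\tPi)\|_\chi^2+\negl .
\]
\item Let $\obs$ be a measurable Hermitian field with $M^{-1}\vI\preceq\obs\preceq M\vI$. If $\tPi'$ is admissible and $\cF_{\obs}(\tPi')\le\cF_{\obs}(\tPi)+\epsilon^2$ with $\epsilon\ge0$, then
\[
 \|\tPi'-\tPi\|_\chi\le C(\|\obs-\vPsi\|_\chi+\epsilon)+\negl .
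\]
This applies with $\epsilon=0$ to any minimizer of $\cF_{\obs}$ over the convex set of admissible responses.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), use \eqref{eq:orth} with $\tPi'=\vU_\parallel^*\vG(\cdot,\vy)\bm C$, where $\bm C$ is any $3\times2$ matrix of unit norm. Then take adjoints and recall that $\vG^*=\overline{\vG}$.

For (b), put $\bm\Delta=\tPi'-\tPi$ and expand $\|\vPsi^{-1/2}((\tG+\tPi)+\bm\Delta)\|_\chi^2$. The cross term is $\negl$, by \eqref{eq:orth} applied to $\tPi'$ and to $\tPi$. Moreover $(\tG+\tPi)^*\vPsi^{-1}(\tG+\tPi)=\tJ^{-1}$.

For (c), the same expansion and \eqref{eq:orth} give
\[
 \epsilon^2\ge\|\obs^{-1/2}\bm\Delta\|_\chi^2
 +2\Re\int\chi\tr\big[(\tG+\tPi)^*(\obs^{-1}-\vPsi^{-1})\bm\Delta\big]d\vx+\negl .
\]
Since $\obs^{-1}-\vPsi^{-1}=\vPsi^{-1}(\vPsi-\obs)\obs^{-1}$, we obtain
\[
 \|\bm\Delta\|_\chi^2\le C\|\obs-\vPsi\|_\chi\|\bm\Delta\|_\chi+C\epsilon^2+\negl,
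\]
which implies the claim.
\end{proof}

The left side of (a) is computed from polarization data. The right side is a weighted Kirchhoff image of the full data. Neither the quadratic term in \eqref{eq:data} nor any order of scattering has been dropped, and the source only has to avoid $\cR(1)$.

\begin{remark}
Only the eigenvalues of $\vS$ need to have modulus less than one. For example, a strictly triangular $\vS$, which converts one polarization into the other, may have any bounded size.
\end{remark}

\begin{remark}
Neither $\cF_{\vPsi}$ nor the eigenvalue condition involves $\tJ$, so the source polarization need not be known. An average over finitely many realizations of the source has the form \eqref{eq:data}, with $\tJ$ replaced by a sample covariance. If that matrix is invertible, finite averaging changes the constants but adds no error term.
\end{remark}

\section{The critical strength}\label{sec:critical}
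We call $\rho>0$ \emph{stable} if for every compact $K\subset\cA$ there is $C$ such that
\begin{equation}\label{eq:stable}
 \|\tPi'-\tPi\|_{L^2(K)}\le C\|\vPsi'-\vPsi\|_{L^2(\cA)}+\negl
\end{equation}
for all pairs of admissible responses of strength at most $\rho$. The critical strength $\rho_*$ is the supremum of the stable values, or $0$ if there are none.

We call $\rho$ \emph{ambiguous} if, for all large $k$, there are two collections of point scatterers in $\cW$, with admissible responses of strength at most $\rho$, such that
\[
 \sup_{\cA}\|\vPsi'-\vPsi\|=\negl\quad\text{and}\quad\liminf_{k\to\infty}\|\tPi'-\tPi\|_{L^2(K)}>0
\]
for some fixed compact $K\subset\cA$. This implies $\rho_*\le\rho$. It also rules out H\"older estimates with constants that grow polynomially in $k$.

\begin{theorem}\label{thm:critical}
The following statements hold. Those on ambiguity hold in both the Born and the Foldy--Lax model.
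\begin{enumerate}[(a)]
\item If $\Sigma_{\vx}$ is asymmetric for all $\vx\in\cA$, then $\rho_*\ge1/\sqrt2$.
\item If $\Sigma_{\vx}$ is one-sided for all $\vx\in\cA$, then $\rho_*\ge1$.
\item If $\Sigma_{\vx}$ is asymmetric and sum-free for all $\vx\in\cA$, then $\rho_*=\infty$.
\item If some $\Sigma_{\vx}^\circ$ is not asymmetric, then every $\rho>0$ is ambiguous.
\item If some $\Sigma_{\vx}^\circ$ is not sum-free, then every $\rho>1$ is ambiguous.
\item For every $\rho>1/\sqrt2$ there is a geometry satisfying the hypothesis of (a) in which $\rho$ is ambiguous.
\end{enumerate}
\end{theorem}

The counterexamples need two lemmas. The first says that fringe patterns can be prescribed locally. Given $\vx_0\in\cA$, we call the frequencies $\bm0$ and $-2\vnu_\parallel(\vx_0)$ \emph{exceptional}.

\begin{lemma}\label{lem:synth}
Let $\Lambda\subset\Sigma_{\vx_0}^\circ$ be a finite set without exceptional frequencies, and let $\tau\in\{0,1\}$. There are a neighborhood $\cB\subset\cA$ of $\vx_0$ and a factorization $\tJ=\vV\vV^*$ with the following property. Given $c_{\vxi}\in C_c^\infty(\cB)$ for $\vxi\in\Lambda$, there are for each large $k$ at most $\cO(k^2)$ point scatterers in $\cW$, with complex symmetric polarizability tensors, such that \eqref{eq:foldy} is uniquely solvable, the response is admissible, and uniformly on $\cA$
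\[
 \vS(\vx)=\diag\Big(\sum_{\vxi\in\Lambda}c_{\vxi}(\vx)e^{ik\vxi\cdot\vx},\,0\Big)+\negl .
\]
\end{lemma}

\begin{lemma}\label{lem:sqrt2}
For every $\rho>1/\sqrt2$ there are Laurent polynomials $f$ and $h\ne0$ such that
\[
 |f|<\rho\quad\text{and}\quad\Re[(1+\overline f)h]=0\quad\text{on }|z|=1,
\]
and the set $\Gamma\subset\mathbb Z$ of exponents occurring in $f$ or $h$ satisfies $\Gamma\cap(-\Gamma)=\emptyset$.
\end{lemma}

These lemmas are proved in \cref{app:synth,app:sqrt2}.

\begin{proof}[Proof of \cref{thm:critical}]
{\bf Parts (a) and (c):} Choose $\chi\in C_c^\infty(\cA)$ with $0\le\chi\le1$ and $\chi=1$ on $K$. With $\vD=\vS'-\vS$ we have
\[
 \vPhi'-\vPhi=\vD+\vD^*+\vQ,\qquad \vQ=\vD\vS'^*+\vS\vD^*=\vQ^* .
\]
By \eqref{eq:osc}, $\int\chi\tr(\vD^2)\,d\vx$ is a superposition, of total mass $\cO(k^{2p})$, of oscillatory integrals with phases $\phi(\cdot,\vy)+\phi(\cdot,\vy')$. By asymmetry and compactness, their gradients are bounded away from zero on $\supp\chi$. Non-stationary phase \cite[Theorem~7.7.1]{Hor} gives $\int\chi\tr(\vD^2)\,d\vx=\negl$. Hence
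\begin{equation}\label{eq:sqrt2}
 \|\vD+\vD^*\|_\chi^2=2\|\vD\|_\chi^2+\negl .
\end{equation}
If both strengths are at most $\rho$, then $\|\vQ\|_\chi\le2\rho\|\vD\|_\chi$. Thus
\[
 (\sqrt2-2\rho)\|\vD\|_\chi\le\|\vPhi'-\vPhi\|_\chi+\negl,
\]
which proves (a).

The phases in $\int\chi\tr(\vD\vQ)\,d\vx$ are $\phi(\cdot,\vy)+\phi(\cdot,\vy')-\phi(\cdot,\vy'')$. In case (c) they have no stationary points either, so $\vQ$ is orthogonal to $\vD+\vD^*$ up to $\negl$. With \eqref{eq:sqrt2} this gives $\sqrt2\|\vD\|_\chi\le\|\vPhi'-\vPhi\|_\chi+\negl$ at any strength.

{\bf Part (b):} Let both strengths be at most $\rho<1$. \Cref{cor:ls}(b), with the two responses exchanged, gives $\cF_{\vPsi'}(\tPi')\le\cF_{\vPsi'}(\tPi)+\negl$. Now \cref{cor:ls}(c), with $\obs=\vPsi'$ and $M$ large enough, gives \eqref{eq:stable}.

{\bf A criterion for ambiguity:} Let $f$ and $h\ne0$ be finite linear combinations of the functions $\vx\mapsto e^{i\vxi\cdot\vx}$, with non-exceptional $\vxi\in\Sigma_{\vx_0}^\circ$. Suppose that
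\begin{equation}\label{eq:crit}
 \Re[(1+\overline f)h]=0\quad\text{on }\real^2 .
\end{equation}
We claim that every $\rho>\sup|f|$ is ambiguous.

Take $\cB$ from \cref{lem:synth}. Choose $\chi_0,\chi_1\in C_c^\infty(\cB)$ with values in $[0,1]$, such that $\chi_0=1$ near $\vx_0$ and $\chi_1=1$ on $\supp\chi_0$. Fix $t>0$ with $\sup|f|+t\sup|h|<\rho$, and set
\begin{equation}\label{eq:pair}
 s_\pm(\vx)=\chi_1(\vx)f(k\vx)\pm t\chi_0(\vx)h(k\vx).
\end{equation}
Then $|1+s_+|=|1+s_-|$ everywhere. Indeed $s_+=s_-$ off $\supp\chi_0$, and \eqref{eq:crit} applies on it. \Cref{lem:synth} provides scatterers with $\vS_\pm=\diag(s_\pm,0)+\negl$. Their strengths are at most $\rho$ for large $k$, and $\vPhi_+-\vPhi_-=\negl$. On the other hand, $\|s_+-s_-\|_{L^2}^2$ tends to $4t^2\|\chi_0\|_{L^2}^2\sum|h_{\vxi}|^2>0$, where the $h_{\vxi}$ are the coefficients of $h$. This proves the claim.

{\bf Parts (d) and (e):} In case (d) there are $\vx_0$ and $\vxi$ with $\pm\vxi\in\Sigma_{\vx_0}^\circ$. Take $f=0$ and $h=i\cos(\vxi\cdot\vx)$. In case (e) there are $\vxi,\veta,\vxi+\veta\in\Sigma_{\vx_0}^\circ$. Take
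\begin{equation}\label{eq:triple}
 f=-e^{i(\vxi+\veta)\cdot\vx},\qquad h=e^{i\vxi\cdot\vx}+e^{i\veta\cdot\vx}.
\end{equation}
Then $(1+\overline f)h=h-\overline h$, so \eqref{eq:crit} holds. In both cases a small change of $\vxi$ and $\veta$ avoids the exceptional frequencies, because $\Sigma_{\vx_0}^\circ$ is open.

{\bf Part (f):} Take $f,h,\Gamma$ from \cref{lem:sqrt2}. Fix a source and a point $\vx_0$ at which \eqref{eq:nondeg} holds. Choose $\vxi_0$ so that, for all $j\in\Gamma$, the frequency $j\vxi_0$ is non-exceptional and $|\vnu_\parallel(\vx_0)+j\vxi_0|<1$. There are then points $\vy_j\ne\vx_s$ in the upper half-space with $\nabla\phi(\vx_0,\vy_j)=j\vxi_0$.

Let $\cW$ be a union of small closed balls centered at the $\vy_j$, and let $\cA$ be a small square centered at $\vx_0$. Since $\Gamma\vxi_0$ is asymmetric, so is every $\Sigma_{\vx}$. The criterion applies to $f(e^{i\vxi_0\cdot\vx})$ and $h(e^{i\vxi_0\cdot\vx})$.
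\end{proof}

The answer is explicit when $\cW$ is a ball. The directions from $\cW$ to a receiver $\vx$ then fill a spherical cap in the open lower hemisphere, which projects onto a filled ellipse. So $\Sigma_{\vx}=\vxi_{\vx}+E_{\vx}$, where $E_{\vx}$ is a filled ellipse centered at the origin, and $\Sigma_{\vx}^\circ$ is the interior of $\Sigma_{\vx}$. Define
\[
 \gamma(\vx)=\min\{\gamma\ge0:\vxi_{\vx}\in\gamma E_{\vx}\},\qquad\gamma_*=\inf_{\vx\in\cA}\gamma(\vx).
\]
This is the offset of the source from the window, in units of the apparent radius of the window.

\begin{corollary}\label{cor:ball}
If $\cW$ is a ball, then
\[
 \rho_*=\begin{cases}0&\text{if }\gamma_*<1,\\ 1&\text{if }1<\gamma_*<3,\\ \infty&\text{if }\gamma_*>3.\end{cases}
\]
\end{corollary}
\begin{proof}
The set $\Sigma_{\vx}$ is convex, so it is one-sided if $\gamma(\vx)>1$. Its interior contains the origin if $\gamma(\vx)<1$. Moreover $\Sigma_{\vx}+\Sigma_{\vx}-\Sigma_{\vx}=\vxi_{\vx}+3E_{\vx}$, and likewise for the interiors. Hence $\Sigma_{\vx}$ is sum-free if $\gamma(\vx)>3$, while $\Sigma_{\vx}^\circ$ is not if $\gamma(\vx)<3$. Now apply \cref{thm:critical}.
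\end{proof}

\begin{remark}
Let the ball be centered on the axis of the array, and take the smallest possible $c$. As the array shrinks to its center, $\gamma_*$ tends to the least $\gamma$ with $\vx_s\in\cR(\gamma)$. So neither of the constants $1$ and $3$ of \cite{BCG} can be lowered if the response is to be recovered uniformly over the scatterers. Our ambiguous scatterers depend on $k$. They say nothing about the limit $k\to\infty$ for fixed scatterers, or about exact uniqueness at a fixed $k$.
\end{remark}

\section{Recovery above the critical strength}\label{sec:winding}
The critical strength describes the worst case. We now show that many stronger responses can still be recovered. The relevant quantity is the winding of
\[
 d=\det\vT=\det(\tG+\tPi)/\det\tG
\]
along a row of receivers. Nothing is assumed about the competing response except admissibility, and the data enter only through an upper bound.

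\begin{theorem}\label{thm:winding}
Fix $a>w\ge0$, $M\ge1$ and an integer $N\ge1$. There is $C$ with the following property. Let $\ell\subset\cA$ be a closed segment with unit direction $\ve$, such that $\ve\cdot\nabla\phi\ge a$ on $\ell\times\cW$. Let $\tPi$ be admissible, with $\|\vS\|\le M$ and $|d|\ge1/M$ on $\ell$. Suppose a continuous argument of $d$ satisfies
\begin{equation}\label{eq:winding}
 \arg d(\vx+t\ve)-\arg d(\vx)\le wkt+M\quad\text{whenever }t>0\text{ and }\vx,\vx+t\ve\in\ell .
\end{equation}
If $\tPi'$ is admissible and $\vPsi'\preceq\vPsi+\epsilon\vI$ on $\ell$, with $0\le\epsilon\le1$, then
\[
 \delta(\vx)^{2N}\|\tPi'(\vx)-\tPi(\vx)\|\le C(\epsilon+k^{-N})\quad\text{for }\vx\in\ell,
\]
where $\delta(\vx)$ is the distance from $\vx$ to the endpoints of $\ell$.
\end{theorem}

In words, any model that is nowhere brighter than the data is close to the truth. Suppose the observed data satisfy $\|\obs-\vPsi\|\le\epsilon/2$ on $\ell$. The constraint $\vPsi'\preceq\obs+(\epsilon/2)\vI$ is convex in $\tPi'$ and the true response satisfies it. By the theorem, every admissible solution is accurate away from the endpoints.

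The minimum phase situation of \cref{thm:orth} has $w=0$, since there $d$ avoids $(-\infty,0]$. \Cref{thm:winding} allows any bounded strength and a number of windings proportional to $k$. Its proof is a rescaling argument that ends in the following lemma.

\begin{lemma}\label{lem:gap}
Let $d$ and $g$ be entire functions and let $a>w$. Suppose $d$ has no real zeros and its argument increases by at most $w(t'-t)+M$ on each real interval $[t,t']$. Suppose also that $|g(z)|\le Ce^{-a\Im z}$ for $\Im z\ge0$, and that $\Re(g/d)\ge0$ on $\real$. Then $g\equiv0$.
\end{lemma}
\begin{proof}
Suppose $g\not\equiv0$, and let $R$ be such that $g$ has no zeros on $|z|=R$. Follow $[-R,R]$ from left to right, passing above the $n$ distinct real zeros of $g$ along small semicircles. The argument of $g/d$ increases by at most $\pi$ on each of the $n+1$ straight pieces. On each semicircle its change tends to $-\pi$ times the multiplicity as the radius shrinks. In the limit, its total increase is at most $\pi$.

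The function $H=e^{-iaz}g$ is bounded in the upper half-plane. Along the same path its argument increases, in the limit, by at most $-2(a-w)R+M+\pi$. By the argument principle, it increases by at least $2(a-w)R-M-\pi$ along the upper arc from $R$ to $-R$. By the Cauchy--Riemann equations this last increase is $R\,\mathcal M'(R)$, where
\[
 \mathcal M(R)=\int_0^\pi\log|H(Re^{i\vartheta})|\,d\vartheta .
\]
The function $\mathcal M$ is continuous, and off a discrete set it is $C^1$ with $\mathcal M'(R)\ge2(a-w)-(M+\pi)/R$. So $\mathcal M(R)\to+\infty$, which contradicts the boundedness of $H$.
\end{proof}

\begin{proof}[Proof of \cref{thm:winding}]
Let $\vD=\vS'-\vS$. On $\ell$ we have $\vPhi'\preceq\vPhi+C\epsilon\vI$. Hence $\vT'$ and $\vD$ are uniformly bounded there, and
\begin{equation}\label{eq:onesided}
 \vD\vT^*+\vT\vD^*=\vPhi'-\vPhi-\vD\vD^*\preceq C\epsilon\vI .
\end{equation}
Let $Q=\max_\ell\delta^{2N}\|\vD\|$. If the theorem fails, there is a sequence of segments, wavenumbers, tolerances and responses with $Q_j/(\epsilon_j+k_j^{-N})\to\infty$. Since $Q_j$ is bounded, $k_j\to\infty$.

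{\bf Rescaling:} Let $\vx_j$ attain the maximum and put $\lambda_j=\|\vD_j(\vx_j)\|$. Both $\lambda_j$ and $\delta_j(\vx_j)$ are bounded, so
\[
 \epsilon_j/\lambda_j\to0,\qquad k_j^N\lambda_j\to\infty,\qquad k_j^{1/2}\delta_j(\vx_j)\to\infty .
\]
For large $j$, the segment of half-length $k_j^{-1/2}$ centered at $\vx_j$ lies in $\ell_j$. By maximality, $\|\vD_j\|\le2\lambda_j$ on it. We apply \cref{lem:complex} on this segment to $\vS_j$ and $\vD_j$, first with $(\ve_j,a)$ and then with $(-\ve_j,-2)$. It shows that the functions
\[
 z\mapsto\vT_j(\vx_j+z\ve_j/k_j),\qquad z\mapsto\lambda_j^{-1}\vD_j(\vx_j+z\ve_j/k_j),
\]
defined for $|z|\le k_j^{1/2}/2$, are locally uniformly bounded. By Montel's theorem a subsequence converges locally uniformly to entire functions $\vT_\infty$ and $\vD_\infty$. These satisfy $\|\vD_\infty(0)\|=1$ and
\[
 \|\vT_\infty(z)\|\le1+M,\qquad\|\vD_\infty(z)\|\le2e^{-a\Im z}\qquad\text{for }\Im z\ge0 .
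\]

{\bf The limit problem:} The function $d_\infty=\det\vT_\infty$ has modulus at least $1/M$ on $\real$. By \eqref{eq:winding} it satisfies the hypothesis on $d$ in \cref{lem:gap}. Dividing \eqref{eq:onesided} by $\lambda_j$ and passing to the limit, we find that $\vX=\vT_\infty^{-1}\vD_\infty$ satisfies $\vX+\vX^*\preceq0$ on $\real$.

For $\vv\in\complex^2$, consider the entire function $g=-\vv^*\adj(\vT_\infty)\vD_\infty\vv$, where $\adj$ is the adjugate. It is $\cO(e^{-a\Im z})$ in the upper half-plane, and $\Re(g/d_\infty)=-\Re(\vv^*\vX\vv)\ge0$ on $\real$. By \cref{lem:gap}, $g\equiv0$. Since $\vv$ is an arbitrary complex vector, $\vX(0)=0$. This contradicts $\|\vD_\infty(0)\|=1$.
\end{proof}

\begin{remark}[The rate is sharp]
The condition $w<a$ cannot be replaced by $w<\kappa a$ for any $\kappa>1$. To see this, let $\cW$ be a ball and suppose $1<\gamma(\vx_0)<3$. The point $\vxi_b=(1-1/\gamma(\vx_0))\vxi_{\vx_0}$ is on the boundary of $\Sigma_{\vx_0}$, and $2\vxi_b$ is in the interior. Let $\ve$ be the inward unit normal at $\vxi_b$. On a short segment through $\vx_0$ with direction $\ve$, we can take $a$ arbitrarily close to $\ve\cdot\vxi_b>0$.

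Use \eqref{eq:pair} and \eqref{eq:triple} with a generic $\veta=\vxi\in\Sigma_{\vx_0}^\circ$ close to $\vxi_b$. Near $\vx_0$, with $z=e^{ik\vxi\cdot\vx}$, the two ambiguous responses have
\[
 d_\pm=1-z^2\pm2tz+\negl=2z(\pm t-i\Im z)+\negl .
\]
These determinants are bounded away from zero. They satisfy \eqref{eq:winding} with $w=\ve\cdot\vxi$, which is arbitrarily close to $a$.
\end{remark}

\section{Summary and future work}\label{sec:summary}
Between the two exclusion regions of \cite{BCG}, polarization data determine the array response stably at every strength below one, and a least squares problem recovers it. At larger strengths information can really be lost, although bounded responses whose determinant stays away from zero and winds slowly are still determined. For general windows, the universal safe ratio of scattered to direct intensity is exactly one half.

Several questions remain. We have not classified the borderline geometries, or found the exact value of $\rho_*\in[1/\sqrt2,1]$ for a given window that is not one-sided. The tensors in \cref{lem:synth} are complex symmetric, as in \cite{BCG}, but we do not claim that they are passive. \Cref{thm:winding} excludes rows that pass through a zero of $d$, where the coherency matrix is singular. Allowing such zeros would be a step toward a result for random clouds of scatterers. Finally, we have not tested the two reconstruction methods numerically.

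\appendix
\section{Proof of Lemma \ref{lem:synth}}\label{app:synth}
We radiate each fringe from a horizontal sheet of dipoles, sample the sheets, and then choose tensors that induce the required moments.

\begin{proof}
{\bf Rays:} Fix $\vxi\in\Lambda$ and let $\psi(\vx)=|\vx-\vx_s|+\vxi\cdot\vx$. Since $\vxi\in\Sigma_{\vx_0}^\circ$, we have $|\nabla\psi|<1$ near $\vx_0$. For a height $H>0$ define
\[
 \vth(\vx)=\Big(\nabla\psi,-\sqrt{1-|\nabla\psi|^2}\Big),\qquad
 \vY(\vx)=\vx+H\,\vth(\vx)/\theta_3(\vx).
\]
Thus $\vY(\vx)$ is the point at height $H$ on the ray that reaches $\vx$ with direction $\vth(\vx)$. For an open interval of heights, $\vy_{\vxi}=\vY(\vx_0)$ lies in the interior of $\cW$. The Jacobian determinant of $\vY_\parallel$ at $\vx_0$ and the number $\vn_s\cdot(\vy_{\vxi}-\vx_s)$ are polynomials in $H$ that do not vanish at $H=0$. We choose $H$ in the interval so that both are nonzero.

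Let $\vth_s$ be the unit vector from $\vx_s$ to $\vy_{\vxi}$. Since $\vn_s\cdot\vth_s\ne0$, the range of $\vP_{\vth_s}\vU_s$ is $\vth_s^\perp$. Also $\vth(\vx_0)\ne\pm\vth_s$, for otherwise $\vx_0$, $\vy_{\vxi}$ and $\vx_s$ would be collinear and $\vxi$ would be exceptional. So the functional $\vv\mapsto\vth(\vx_0)^T\vP_{\vth_s}\vU_s\vv$ is not zero. Multiplying $\vV=[\vv_1,\vv_2]$ on the right by a unitary matrix, we arrange that
\begin{equation}\label{eq:elliptic}
 \vth(\vx_0)^T\vP_{\vth_s}\vU_s\vv_2\ne0\quad\text{for every }\vxi\in\Lambda .
\end{equation}

Let $\vE^{(j)}(\vy)=\vG(\vy,\vx_s)\vU_s\vv_j$ for $j=1,2$. We only use dipole moments in the complex plane
\[
 L(\vy)=\{\vm\in\complex^3:\vm^T\vE^{(2)}(\vy)=0\}.
\]
By \eqref{eq:green} and \eqref{eq:elliptic}, this plane is the range of a $3\times2$ matrix $\vZ(\vy,1/k)$ that is smooth and of rank two near $(\vy_{\vxi},0)$. The kernel of $\vU_\parallel^*\vP_{\vth}$ is $\complex\vth$, because $\theta_3\ne0$. Hence \eqref{eq:elliptic} also shows that $\vU_\parallel^*\vP_{\vth(\vx)}\vZ(\vY(\vx),0)$ is invertible at $\vx_0$. Choose a disk $\cB$ about $\vx_0$ so small that, for each $\vxi$, this matrix is invertible on $\cB$ and $\vY$ is a diffeomorphism of $\cB$ onto a horizontal patch in $\cW$.

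{\bf Dipole sheets:} Define $\varphi$ on the patch by $\varphi(\vY(\vx))=\psi(\vx)-|\vx-\vY(\vx)|$, and let $\Theta(\vx,\vy)=|\vx-\vy|+\varphi(\vy)$. Derivatives in $\vy$ are taken along the patch. We have $\Theta(\vx,\vY(\vx))=\psi(\vx)$ and $\nabla_{\vx}\Theta(\vx,\vY(\vx))=\nabla\psi(\vx)$. It follows that $\nabla_{\vy}\Theta(\vx,\vY(\vx))=0$.

For fixed $\vy$, the map $\vx\mapsto\nabla_{\vy}|\vx-\vy|$ is a diffeomorphism of the array plane onto the open unit disk. Therefore $\nabla_{\vy}\Theta(\vx,\vy)=0$ only when $\vx\in\cB$ and $\vy=\vY(\vx)$. This critical point is nondegenerate, since $\Theta_{\vy\vy}\,\partial_{\vx}\vY_\parallel=-\Theta_{\vy\vx}$ is invertible.

Let $\vu$ be a smooth $\complex^2$-valued function with compact support in the patch. Stationary phase with parameters \cite[Theorems~7.7.1 and~7.7.6]{Hor} gives, uniformly on $\overline{\cA}$,
\begin{equation}\label{eq:sheet}
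 k\int\vU_\parallel^*\vG(\vx,\vy)\vZ(\vy,1/k)\vu(\vy)e^{ik\varphi(\vy)}\,d\vy_\parallel
 \sim e^{ik\psi(\vx)}\sum_{j\ge0}k^{-j}\mathcal L_j(\vu\circ\vY)(\vx).
\end{equation}
The $\mathcal L_j$ are differential operators on $\cB$, and the right side is extended by zero. The operator $\mathcal L_0$ is multiplication by a nonvanishing scalar times $\vU_\parallel^*\vP_{\vth}\vZ(\vY,0)$, so it is invertible.

We want \eqref{eq:sheet} to equal
\[
 c_{\vxi}e^{ik\vxi\cdot\vx}\tG\vv_1=e^{ik\psi}c_{\vxi}\,\bm g(\vx,1/k)\vv_1 .
\]
Matching powers of $1/k$ determines successively the terms of a series $\sum k^{-j}\vu_j$, all supported in $\vY(\supp c_{\vxi})$. By Borel's lemma there is $\vu(\cdot;k)$, supported in the same set, with this asymptotic expansion in $C^\infty$. It gives the desired equality up to $\negl$.

{\bf Sampling:} Replace the integral in \eqref{eq:sheet} by $k^{-2}$ times the sum over $\vy_\parallel\in k^{-1}\mathbb Z^2$. By the Poisson summation formula, the error is a sum over $\bm j\in\mathbb Z^2\setminus\{\bm0\}$ of similar integrals with phases $\Theta-2\pi\bm j\cdot\vy_\parallel$. Since $|\nabla_{\vy}\Theta|\le2<2\pi$, these are $\cO(k(k|\bm j|)^{-N})$ for every $N$. So the error is $\negl$.

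We now add the contributions of all $\vxi\in\Lambda$ and merge coincident points. We obtain $\cO(k^2)$ distinct points $\vy_n\in\cW$ and moments $\vm_n\in L(\vy_n)$, with $|\vm_n|=\cO(1/k)$, such that
\begin{equation}\label{eq:moments}
 \sum_n\vU_\parallel^*\vG(\vx,\vy_n)\vm_n=\sum_{\vxi\in\Lambda}c_{\vxi}e^{ik\vxi\cdot\vx}\,\tG\vv_1+\negl .
\end{equation}

{\bf Polarizability tensors:} Write $\vG_{nl}=\vG(\vy_n,\vy_l)$ for $n\ne l$ and $\vG_{nn}=0$. Put
\[
 \vF_n=\vE^{(1)}(\vy_n)+\tau\sum_l\vG_{nl}\vm_l,\qquad
 B_{nl}=(\vm_n^T\vF_n)\delta_{nl}-\tau\vm_n^T\vG_{nl}\vm_l .
\]
Both $\prod_n\vm_n^T\vF_n$ and $\det(B_{nl})$ are polynomials on $\prod_nL(\vy_n)$ whose lowest degree part is $\prod_n\vm_n^T\vE^{(1)}(\vy_n)$. This part is not identically zero. Indeed the eigenvalues of $\vG(\vy_n,\vx_s)$ are nonzero multiples of $1+\mu$ and $-2\mu$, which do not vanish, so $\vE^{(1)}(\vy_n)$ and $\vE^{(2)}(\vy_n)$ are linearly independent. After changing each $\vm_n$ within $L(\vy_n)$ by at most $e^{-k}$, both polynomials take nonzero values and \eqref{eq:moments} still holds.

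Define the symmetric tensors
\[
 \va_n=\frac{\vm_n\vm_n^T}{\vm_n^T\vF_n}.
\]
They satisfy $\va_n\vF_n=\vm_n$ and $\va_n\vE^{(2)}(\vy_n)=0$. Hence $\vE_n=[\vF_n,\vE^{(2)}(\vy_n)]\vV^{-1}$ solves \eqref{eq:foldy}. To check uniqueness, let the vectors $\bm W_n$ solve the homogeneous system and write $\va_n\bm W_n=t_n\vm_n$. Then $\sum_lB_{nl}t_l=0$, so all $t_n$ and all $\bm W_n$ vanish.

Finally $\bm M\vV=\sum_n[\vm_n,\bm0]\delta_{\vy_n}$ has total variation $\cO(k)$, so the response is admissible for large $k$. By \eqref{eq:normalized} and \eqref{eq:moments}, $\vS$ has the stated form.
\end{proof}

\section{Proof of Lemma \ref{lem:sqrt2}}\label{app:sqrt2}
\begin{proof}
We may assume $\rho<1$. Choose $\rho'\in(1/\sqrt2,\rho)$ and an automorphism $\beta$ of the unit disk with $\beta(1)=e^{3\pi i/4}$ and $\beta(-1)=e^{\pi i/4}$. The function $\sigma(z)=\rho'z\beta(z)$ satisfies $\sigma(\pm1)=\rho'e^{\pm3\pi i/4}$. Write
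\[
 1+\sigma(z)=A(z^2)+zB(z^2).
\]
Then $A(1)=1-\rho'/\sqrt2$ and $|B(1)|=\rho'/\sqrt2$, so $|B(1)|>|A(1)|$. This is where $\rho'>1/\sqrt2$ is used. Replacing $\sigma$ by a Taylor polynomial of high degree, we may assume that $\sigma$ is a polynomial with $\sigma(0)=0$, with $|\sigma|<\rho$ on the closed disk, and with $|B(1)|>|A(1)|$.

{\bf A Toeplitz matrix of norm one:} For $0\le t\le1$, let $A_t$ and $B_t$ be the polynomials associated in the same way with $t\sigma$. On the closed disk $|A_t-1|<1$, so $B_t/A_t$ is holomorphic there. Let $\cT_{n,t}$ be multiplication by $B_t/A_t$ modulo $\zeta^{n+1}$, acting on polynomials in $\zeta$ of degree at most $n$, with the Euclidean norm on coefficients.

These lower triangular Toeplitz matrices are the finite sections of a multiplication operator on the Hardy space $H^2$. Hence $\|\cT_{n,1}\|\to\max_{|\zeta|=1}|B/A|>1$ as $n\to\infty$. Also $\cT_{n,0}=0$. By continuity in $t$, there are $n$ and $t$ with $\|\cT_{n,t}\|=1$. We replace $\sigma$ by $t\sigma$ and drop the subscripts.

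{\bf An antilinear eigenvector:} For $\deg P\le n$, let $P^\#(\zeta)=\zeta^n\overline{P(1/\overline\zeta)}$ and $\cK P=(\cT P)^\#$. Since $\cT$ is Toeplitz, $\cK^2=\cT^*\cT$. So $\cK^2P_0=P_0$ for some $P_0\ne0$. Put $P=P_0-\cK P_0$ if this is nonzero, and $P=iP_0$ otherwise. In both cases $P\ne0$ and $\cK P=-P$. Thus $\cT P=-P^\#$, that is,
\begin{equation}\label{eq:pade}
 BP+AP^\#\equiv0\pmod{\zeta^{n+1}}.
\end{equation}

{\bf The Laurent polynomials:} Let $L=2n+1$ and $\zeta=z^4$, and define
\[
 f(z)=\sigma(z^2),\qquad q(z)=z^{-L}\big(P(\zeta)+z^2P^\#(\zeta)\big),\qquad h=iq\,(1+f).
\]
On $|z|=1$ we have $|f|<\rho$, and $q=2\Re[z^{-L}P(\zeta)]$ is real. So $\Re[(1+\overline f)h]=0$. The two terms of $q$ have exponents in different classes modulo $4$, so $q\ne0$ and $h\ne0$.

The exponents of $f$ are even and positive. Since $1+f=A(\zeta)+z^2B(\zeta)$,
\[
 h=iz^{-L}(AP+\zeta BP^\#)+iz^{2-L}(BP+AP^\#).
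\]
All exponents of $h$ are odd and at least $-L$. By \eqref{eq:pade}, those of the second term are at least $2-L+4(n+1)=L+4$. Suppose $j$ and $-j$ both belong to $\Gamma$. Then both are exponents of $h$ in $[-L,L]$, so both are congruent to $-L$ modulo $4$. This gives $2L\equiv0\pmod4$, which is impossible because $L$ is odd.
\end{proof}

\end{document}
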